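# On Early Stopping of the Generalized Isotonic Recursive Partitioning Algorithm in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized isotonic recursive partitioning (GIRP) algorithm reaches an isotonic fit through a path of simpler isotonic models. Stopping it early has been proposed, on numerical evidence, as a remedy for overfitting with many covariates. This paper determines what the algorithm computes from $n$ observations of $d$ independent continuous covariates as $d\to\infty$. The answer is governed by $w=\sqrt{2\pi d/e}\;n^{-1/d}$.

When $w$ has a positive limit, we obtain a closed form for multivariate isotonic regression, for a broad class of convex losses and a class of signals that includes the bounded sparse ones. Asymptotically, every solution clips each response to an explicit interval. This gives the exact limiting risk and degrees of freedom along the GIRP path. For arbitrary bounded isotonic signals, the fit is consistent when $w\to0$. Otherwise no stopping rule, not even an oracle, is consistent for a nondegenerate signal. For least squares, the first split spends more than half of all degrees of freedom on Gaussian noise at or below this threshold, and the fraction $2/\pi$ on a linear signal above it. As a by-product, the width of a random $d$-dimensional order is found with its sharp constant.

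## 1 Introduction

Isotonic regression estimates a response under the sole assumption that it does not decrease when a covariate increases. Let $(X_i,Y_i)$, $i\le n$, be the observations, with $X_i\in\mathbb R^d$ ordered coordinatewise by $\preceq$. For a convex loss $\rho$, the problem is
$$
\min_{g\in\mathbb R^n}\ \sum_{i=1}^n\rho(Y_i-g_i)\quad\text{subject to}\quad g_i\le g_j\ \text{ whenever } X_i\preceq X_j. \tag{1}
$$
It can be solved by fitting a constant, splitting the sample along an optimal upper set, and recursing (Maxwell and Muckstadt, 1985; Spouge et al., 2003). Luss et al. (2012) showed for squared error that every intermediate model is isotonic, and proposed early stopping as a regularizer. The GIRP algorithm of Luss and Rosset (2014) and Painsky and Rosset (2016) extends this to convex losses. Won and Jung (2024) corrected it for the case of nonunique solutions.

Thus the algorithm is well understood as an optimization method. Its statistical purpose is supported mainly by experiments. Luss et al. (2012) found that early stopping helps in moderate dimensions and that the initial iterations do much of the fitting. They also found that from about six to eight covariates the algorithm overfits at its first split, even on large samples. Kaufman and Rosset (2014) found that the degrees of freedom need not increase along the path.

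Existing theory does not explain these findings. The degrees-of-freedom formula of Meyer and Woodroofe (2000) concerns only the final least squares fit. So do the risk bounds of Han et al. (2019), whose constants depend on $d$. The limit theory of Han and Zhang (2020) is for a different estimator. Two questions remain: 1) At what sample size does overfitting set in, and can early stopping move that point? 2) What are the risk and the degrees of freedom of the models on the path?

We answer these questions as $d\to\infty$, in terms of
$$
w=\sqrt{2\pi d/e}\;\,n^{-1/d}. \tag{2}
$$
The simplest case shows the form of the answer.

**Example 1.1 (Pure noise).** Let $X_i\sim N(0,I_d)$ and $Y_i\sim N(0,1)$ be independent, and use squared error. Let $Z_i$ be the sum of the coordinates of $X_i$ divided by $\sqrt d$. If $w\to\omega\in(0,\infty)$, then up to an error that vanishes in mean square, the solution of (1) is
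$$
\operatorname{median}\{a(Z_i-\omega/2),\ Y_i,\ a(Z_i+\omega/2)\},
$$
where $a(s)$ solves $E(Y-a)^+=e^{-\omega s}E(a-Y)^+$. For $n=10^4$ and $d=2,4,6,8$, the values of $w$ are $0.02$, $0.30$, $0.80$, $1.36$. Although our results are asymptotic, $w$ passes one in just the range where the breakdown was observed.

Theorem 3 proves this formula for general losses and with a signal, and Theorem 4 derives the limits of the early-stopped models. Theorem 5 shows, for all bounded isotonic signals, that $n^{1/d}\asymp\sqrt d$ is the threshold for consistency and that no pruning changes it. Theorem 6 gives the degrees of freedom with sharp constants above the threshold, however fast $n$ grows.

Our analysis rests on one geometric fact. Points whose scores $Z_i$ differ by less than $w$ are almost never comparable, while at score difference just above $w$ there are enough comparable pairs to carry a flow between the two layers. The first half refines the antichain bounds for random orders of Winkler (1985) and Brightwell (1992). The second half uses the duality between upper sets and flows (Picard, 1976). Normal scores also appear in the limit shape theorem of Elvey Price and Park (2026) for uniform random antichains, which is a different model.

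Section 2 fixes the setting, Section 3 studies the upper sets of a random sample, and Section 4 applies the results to the GIRP path. Section 5 works out examples.

## 2 Preliminaries

All limits are taken as $d\to\infty$ along an arbitrary sequence $n=n_d\to\infty$. Constants $c,C$ never depend on $n$ or $d$, and inequalities are asserted for large $d$. We write $\phi,\Phi$ for the standard normal density and distribution function, $x^\pm=\max(\pm x,0)$, and $\|g\|_n^2=n^{-1}\sum g_i^2$. For weights $\xi_i$, put $\xi(S)=\sum_{i\in S}\xi_i$. The set $\{i:g_i>b\}$ is written $[g>b]$. A set $U$ of observations is an *upper set* if $i\in U$ and $X_i\preceq X_j$ imply $j\in U$, and $\max_U$ ranges over upper sets.

The $X_i$ are i.i.d., with independent coordinates having continuous distributions. Increasing transformations of the coordinates do not change (1), so we take their law to be $\gamma=N(0,I_d)$, with density $\phi_d$. Put
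$$
Z(x)=d^{-1/2}(x_1+\dots+x_d),\qquad Z_i=Z(X_i).
$$
The responses are $Y_i=f(X_i)+\varepsilon_i$, where $f=f_d$ is isotonic and the errors are i.i.d. and independent of the covariates. The loss and the error law are fixed and satisfy the following condition throughout.

**(A)** The function $\rho:\mathbb R\to\mathbb R$ is convex, with unique minimizer $0$ and left derivative $\psi$. The error has an everywhere positive density, $E\psi(\varepsilon)=0$, and $E|\psi(\varepsilon+t)|\le C(1+|t|)$.

This covers the Huber and quantile losses, for which (1) may have many solutions, with no moment condition on the errors. By **(LS)** we mean the special case $\rho(t)=t^2/2$ with $Ee^{c|\varepsilon|}<\infty$ for some $c>0$, and we then put $\sigma^2=E\varepsilon^2$.

The next lemma is the familiar reason why partitioning works.

**Lemma 1.** *Let $g^\star$ be any solution of (1) on some set of observations, and let $\xi^b_i=\psi(Y_i-b)$. Then $[g^\star>b]$ maximizes $\xi^b(U)$ over the upper sets of that set.*

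*Proof.* Let $S=[g^\star>b]$ and let $U$ be an upper set. Raising $g^\star$ slightly on $U\setminus S$ preserves the constraints, as does lowering it slightly on $S\setminus U$. Optimality gives
$$
\sum_{U\setminus S}\rho'_-(Y_i-g_i^\star)\le0\le\sum_{S\setminus U}\rho'_+(Y_i-g_i^\star).
$$
By convexity, $\xi^b(U\setminus S)\le0\le\xi^b(S\setminus U)$. ∎

By GIRP we mean the modified algorithm of Won and Jung (2024). It builds a binary tree of subsets of the sample. Each node $S$ carries a constant fit $b_S$ minimizing $\sum_S\rho(Y_i-b)$, and the output $g^\star$ equals $b_S$ on each leaf $S$. We use only the following property.

**Proposition 1** (Won and Jung, 2024, Theorem 4). *The restriction of $g^\star$ to each node solves (1) on that node. If $S$ has lower child $L$ and upper child $U$, then $g^\star|_L\le b_S\le g^\star|_U$.*

**Definition 1 (Pruning, degrees of freedom).** A *pruning* $\hat g$ is obtained by cutting the tree back, in any data-dependent way, and assigning $b_S$ to each resulting leaf $S$. The full fit counts as a pruning. For a fixed finite binary tree $\mathcal T$, let $\hat g_{\mathcal T}$ be the pruning to the shape $\mathcal T$. Under (LS), put $\operatorname{df}(\hat g)=\sigma^{-2}\sum_i\varepsilon_i\hat g_i$. Its expectation is the degrees of freedom of Efron (1986).

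By Proposition 1, the constant fits in the upper subtree of $S$ are at least $b_S$, and those in the lower subtree are at most $b_S$. Hence for every pruning,
$$
\hat g_i>\hat g_j\quad\Longrightarrow\quad g_i^\star\ge g_j^\star. \tag{3}
$$

## 3 Upper sets of a random sample

This section shows that $w$ is the score difference at which the order begins to constrain the fit. Below it the sample is nearly an antichain (Lemma 2). Just above it, weight can be transported upward (Theorem 1).

### 3.1 Isolated observations

Call observation $i$ *$\delta$-isolated* if no other observation $j$ comparable with it has $|Z_j-Z_i|\le\delta$.

**Lemma 2.** *If $\delta=\delta_d$ is bounded and $\limsup\delta/w<1$, then $P(i\text{ is $\delta$-isolated}\mid Z_i=z)\to1$ uniformly in $z$.*

*Proof.* Let $x=X_i$, and let $x^\perp$ be its component orthogonal to $(1,\dots,1)$, which is independent of $Z_i$. With probability tending to one, $|x^\perp|^2\ge d-d^{3/4}$ and $\max_k|x_k^\perp|\le\log d$.

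A comparable point with score within $\delta$ has the form $x\pm v$, where $v$ lies in the simplex $\{v\succeq0:\sum v_k\le\delta\sqrt d\}$. This simplex has volume at most $(e\delta/\sqrt d)^d$, and on it
$$
|x\pm v|^2\ge|x^\perp|^2-2|x^\perp\cdot v|\ge d-o(d).
$$
The expected number of such observations is therefore at most
$$
2n(e\delta/\sqrt d)^d(2\pi e)^{-d/2}e^{o(d)}=2(\delta/w)^de^{o(d)}\to0.\qquad∎
$$

### 3.2 Transport between layers

In the rest of this section $w$ is bounded, except in Corollary 1. Let $B=\{x:|x|^2\le d+d^{3/4}\}$. For a random vector $V$ with density $p_V$, define
$$
k(x,y)=\frac{p_V(y-x)}{\phi_d(y)},\qquad KA(y)=\int A(x)k(x,y)\,\gamma(dx).
$$
Thus $KA$ is the $\gamma$-density of the measure $A\gamma$ after an independent shift by $V$. Below, $\|\cdot\|_1$ is the norm of $L^1(\gamma)$.

**Lemma 3.** *The vector $V$ can be chosen so that*

1. *its coordinates lie in $[0,Cn^{-1/d}\log d]$, and $Z(V)=w+o_P(1)$;*
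2. *$k(x,y)\le ne^{-d^{3/4}}$ for $x\in B$, and $K1_B\le e^{C\sqrt d\log d}$;*
3. *$\|K1-e^{wZ-w^2/2}\|_1+\|K1_{B^c}-1_{B^c}\|_1\le Cwd^{-1/5}$.*

*Proof.* Put $\tau=(1+d^{-1/5})w/\sqrt d$. Let $W_1,\dots,W_d$ be independent standard exponential variables, each conditioned to be at most $\log d$. Their mean is $\mu=1-O(d^{-1}\log d)$. By Chebyshev's inequality, $\mathcal E=\{\sum W_k\ge d-d^{3/4}\}$ has probability $1-O(d^{-1/2})$. Let $V$ have the law of $\tau W$ given $\mathcal E$. Part 1 follows, and $|V|\le C\log d$.

For part 2, we have $p_V\le C(e\tau)^{-d}e^{d^{3/4}}$. If $x\in B$ and $k(x,y)>0$, then $|y|^2\le d+2d^{3/4}$. Hence, by (2),
$$
k(x,y)\le C(e\tau)^{-d}(2\pi e)^{d/2}e^{2d^{3/4}}=Cn(1+d^{-1/5})^{-d}e^{2d^{3/4}}\le ne^{-d^{3/4}}.
$$
For the same $y$, we have $\phi_d(y-V)/\phi_d(y)\le e^{|y||V|}$, which bounds $K1_B$.

For part 3, let $W_1'$ be an independent copy of $W_1$. The $\chi^2$ divergence of the law of $X+\tau W$ from $N(\tau EW,I_d)$ is
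$$
\big(Ee^{\tau^2(W_1-\mu)(W_1'-\mu)}\big)^d-1\le(1+C\tau^4)^d-1\le Cw^4/d.
$$
Translating a standard Gaussian law by $v$ changes it by at most $|v|$ in $L^1$. So replacing $\tau\mu$ by $w/\sqrt d$ costs $O(wd^{-1/5})$. By the same fact, conditioning on $\mathcal E$ costs at most
$$
E\big[\,|1_{\mathcal E}/P(\mathcal E)-1|\,|\tau W|\,\big]\le Cwd^{-1/4}.
$$
This bounds the first norm.

Finally, the total variation of $\phi_d1_{B^c}$ equals $E[|X|;X\notin B]$ plus the density of $|X|$ at the radius of $B$. Both are $O(e^{-c\sqrt d})$. The second norm is therefore at most $Ce^{-c\sqrt d}E|V|\le Cwe^{-c\sqrt d}$. ∎

The following theorem says that no upper set of the sample loses appreciable weight under this shift. The error is small even relative to $w$, which lets us treat arbitrarily large $n$.

**Theorem 1.** *Let $(\alpha_i,\beta_i)$ be i.i.d. nonnegative pairs with a fixed law, independent of the covariates, with $E\alpha_i=E\beta_i=1$ and a finite exponential moment. For every measurable $0\le A\le1_B$,*
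$$
E\max_U\sum_{i\in U}\big[A(X_i)\alpha_i-KA(X_i)\beta_i\big]\le nw/d.
$$

For the proof we need a chaining bound with explicit dependence on $d$. The method is standard (see Gao and Wellner, 2007; Han et al., 2019), and the count by planar slices appears in Moshkovitz and Shapira (2014).

**Lemma 4.** *Divide $[0,1)^d$, $d\ge3$, into $m^d$ equal cubes $Q$, where $m$ is a power of two. Let $\nu$ be a random signed measure with $E\nu(U)\le0$ for every upper set $U$ of $[0,1)^d$. Suppose that for every union $D$ of $\ell$ cubes, the centered versions of $\nu(D)$ and $|\nu|(D)$ have log moment generating functions at most $\ell\kappa^2t^2$ for $|t|\le1/\kappa$. Then*
$$
E\sup_U\nu(U)\le m^{d-1}\Big(d\max_QE|\nu|(Q)+C\sqrt d\,\kappa\Big).
$$

*Proof.* In a grid of side $s$, an upper set splits at most one cube on each diagonal, hence at most $ds^{d-1}$ cubes. The grid has at most $4^{s^{d-1}}$ upper sets, since each planar slice is described by a lattice path.

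Let $U_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $U$, with $U_{-1}=\emptyset$. Let $\partial U$ be the union of the finest cubes split by $U$. Then
$$
\nu(U)\le\sum_{j=0}^{\log_2m}(\nu-E\nu)(U_j\setminus U_{j-1})+|\nu|(\partial U).
$$
The expected maximum of the centered variables over $M\ge2$ unions of at most $\ell$ cubes is at most $C\kappa(\sqrt{\ell\log M}+\log M)$. For the $j$th term, $\ell\le d2^{1-j}m^d$ and $\log M\le C2^{j(d-1)}$. For the last term, $\ell\le dm^{d-1}$ and $\log M\le Cm^{d-1}$. Summing the geometric series gives the result. ∎

*Proof of Theorem 1.* Replace $n$ by a Poisson sample size with mean $n$. This changes the expectation by at most $2\sqrt n=o(nw/d)$.

*The flow.* Write $s_i=A(X_i)\alpha_i$ for the supplies and $t_i=KA(X_i)\beta_i$ for the demands. For $i\ne j$, put
$$
J_{ij}=s_ik(X_i,X_j)\beta_j/n,\qquad O_i=\sum_jJ_{ij},\qquad I_j=\sum_iJ_{ij}.
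$$
Note that $J_{ij}>0$ implies $X_i\preceq X_j$. Given observation $i$, the other observations form a Poisson process, and $O_i,I_i$ have means $s_i,t_i$. By Lemma 3, their variances are at most $C\alpha_i^2e^{-d^{3/4}}$ and $C\beta_i^2e^{-d^{3/4}}KA(X_i)$. Thus $\Delta_i=|O_i-s_i|+|I_i-t_i|$ satisfies
$$
E[\Delta_i\mid X_i]\le Ce^{-\sqrt d}. \tag{4}
$$

Reduce the flow to $J'_{ij}=J_{ij}\min\{1,s_i/O_i,t_j/I_j\}$, whose totals satisfy $O_i'\le s_i$ and $I_i'\le t_i$. Let $\nu$ put mass $(s_i-O_i')-(t_i-I_i')$ at $X_i$. A nonnegative upward flow that starts in an upper set also ends there. Applying this to $J'$ gives
$$
s(U)-t(U)\le\nu(U).
$$
Applying it to $J-J'$, and using the means of $O_i$ and $I_i$, gives $E\nu(U)\le0$ for every deterministic upper set $U\subset\mathbb R^d$. Moreover,
$$
J_{ij}-J'_{ij}\le J_{ij}(1-s_i/O_i)^++J_{ij}(1-t_j/I_j)^+.
$$
Hence for every region $Q$,
$$
|\nu|(Q)\le2\sum_{X_i\in Q^+}\Delta_i, \tag{5}
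$$
where $Q^+$ is $Q$ enlarged by the range of one flow step.

*The remainder.* Put $N=n^{1/d}$. If $N<d^2$, then (4) and (5) with $Q=\mathbb R^d$ finish the proof.

Otherwise, apply $\Phi$ to each coordinate. The points become uniform, and a flow step moves each coordinate by at most $C\log d/N$. Choose a power of two with $m\le N/d^2<2m$. Enlarging a cube of side $1/m$ by one step at most doubles its volume, so
$$
E|\nu|(Q)\le Ce^{-\sqrt d}n/m^d.
$$

Subdivide each cube into $d^d$ cells of side $1/(md)\ge d/N$. The mass of $\nu$ at a point depends only on observations within two steps. So the cells fall into $2^d$ parity classes, within each of which the restrictions of $\nu$ are independent. The mass at $X_i$ is at most $e^d(\alpha_i+\beta_i)$ in absolute value, and $n/(md)^d\ge1$. Hence the total variation of $\nu$ on a cell has subexponential norm at most $Ce^dn/(md)^d$. Hölder's inequality over the classes verifies the hypothesis of Lemma 4 with
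$$
\kappa=C(2e/\sqrt d)^d\,n/m^d.
$$
Therefore $E\sup_U\nu(U)\le Cde^{-\sqrt d}n/m=o(nw/d)$. ∎

### 3.3 Upper sets in pure noise

Observations outside $B$, and later the tails of the fit, are handled by a cruder estimate.

**Lemma 5.** *Let $(X_i,\xi_i)$ be i.i.d., with $E[\xi\mid X]=0$ and $E[e^{c|\xi|}\mid X]\le C$. Tile $\mathbb R^d$ by cubes $R$ of side $d^{-1/2}$, and suppose $E[|\xi|\mid X]\le\eta_R$ on $R$. Then*
$$
E\max_U\xi(U)\le Cd\,nw\Big(\sum_R\gamma(R)\eta_R\Big)^{1/2}.
$$

*Proof.* After rescaling the weights we may assume $\eta_R\le1$. Poissonize, at a cost of $\sqrt n\,E|\xi|$, and put $n_R=n\gamma(R)$. We claim that $R$ contributes at most $Cd\,\eta_R^{1-2/d}n_R^{1-1/d}$.

If $n_R\eta_R^2<1$, the trivial bound $n_R\eta_R$ suffices. Otherwise, transform the product law on $R$ to the uniform law, and choose a power of two with $m\le(n_R\eta_R^2)^{1/d}<2m$. Lemma 4 applies with $\kappa=C(n_R/m^d)^{1/2}\le C\eta_Rn_R/m^d$, and proves the claim.

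Next, let $I$ run over the one-dimensional intervals of the tiling, and let $\gamma_1=N(0,1)$. For $d\ge4$, Jensen's inequality gives
$$
\sum_R\gamma(R)^{1-2/d}=\Big(\sum_I\gamma_1(I)^{1-2/d}\Big)^d\le\Big(\sum_I\gamma_1(I)^{1/2}\Big)^4\le Cd.
$$
Sum the claim over $R$, using $\eta_R^{1-2/d}\le\eta_R^{1/2}$ and the Cauchy–Schwarz inequality. ∎

**Theorem 2.** *Let $\xi_i$ be i.i.d. with a fixed centered law having an exponential moment, independent of the covariates. Put $\zeta_i=(e^{wZ_i-w^2/2}-1)\xi_i^-$. Then*
$$
E\max_U\,[\xi(U)-\zeta(U)]\le Cnwd^{-1/5}.
$$

*Proof.* Decompose
$$
\xi-\zeta=1_{B^c}\xi+\big[1_B\xi^+-(K1_B)\xi^-\big]+\big[K1_B-1_B-e^{wZ-w^2/2}+1\big]\xi^-.
$$
Apply Lemma 5 to the first term, noting that the cubes meeting $B^c$ have total measure $O(e^{-c\sqrt d})$. Apply Theorem 1 to the second term, using $E\xi^+=E\xi^-$. Apply part 3 of Lemma 3 to the third. ∎

**Corollary 1.** *For every sequence $n_d$, the expected size of the largest antichain in the sample is $(1+o(1))\,n\,(2\Phi(w/2)-1)$. If $w\to0$, this equals $(1+o(1))\sqrt{d/e}\;n^{1-1/d}$.*

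*Proof.* For the lower bound, take the $\delta$-isolated observations with $|Z_i|\le\delta/2$, where $\delta=\min\{(1-\eta)w,1/\eta\}$, and let $\eta\downarrow0$.

The upper bound is trivial if $w\to\infty$, so let $w$ be bounded. Give the observations independent random signs $\xi_i$. The positive members of a largest antichain, together with all observations strictly above that antichain, form an upper set. Its conditional expected weight is half the size of the antichain. Now apply Theorem 2, with $E\zeta_i^+=\frac12(2\Phi(w/2)-1)$. ∎

**Remark 1.** Since $n_d$ is arbitrary, the corollary includes the iterated limit $n\to\infty$, then $d\to\infty$. For fixed $d$, Brightwell (1992) placed the width between $(\sqrt d/2-C)n^{1-1/d}$ and $4d\,n^{1-1/d}$.

## 4 The GIRP path

We now turn these facts about upper sets into statements about the fit and its prunings.

### 4.1 The limit in closed form

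Consider signals of the following form.

**(S)** $f(x)=h(x)+r(Z(x))$. Here $r$ is a fixed nondecreasing Lipschitz function. The functions $h=h_d$ are isotonic and uniformly bounded, $\operatorname{Cov}(h(X),Z(X))\to0$, and $h(X)$ converges in law to a variable $H$.

The covariance condition holds whenever $h$ depends on $o(d)$ coordinates, however they interact. The term $r(Z)$ is a dense effect shared by all covariates.

Put $p(t)=E\psi(\varepsilon+t)^+$ and $q(t)=E\psi(\varepsilon+t)^-$. By (A), both are positive and continuous, $p$ increases strictly from $0$, and $q$ decreases strictly to $0$. Hence for $\omega\in(0,\infty)$ the equation
$$
p\big(r(s-\omega/2)-a\big)=e^{-\omega s}\,q\big(r(s+\omega/2)-a\big) \tag{6}
$$
has a unique root $a=a(s)$, and $a$ is an increasing homeomorphism of $\mathbb R$. With $H$, $Z\sim N(0,1)$ and $\varepsilon$ independent, let $F=H+r(Z)$, $Y=F+\varepsilon$, and
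$$
\Theta=\operatorname{median}\{H+a(Z-\omega/2),\ Y,\ H+a(Z+\omega/2)\}. \tag{7}
$$
For $\omega=\infty$, put $\Theta=Y$. Let $\Theta_i$ be the same expression evaluated at $(H_i,Z_i,\varepsilon_i)$, where $H_i=h(X_i)$. The law of $\Theta$ has no atoms, and $P(\Theta=Y\in I)>0$ for every nonempty open interval $I$.

**Theorem 3.** *Assume (S) and $w\to\omega\in(0,\infty]$. Then, uniformly over all solutions $g^\star$ of (1),*
$$
\frac1n\sum_i\min\{1,|g_i^\star-\Theta_i|\}\to0\quad\text{in probability.}
$$

*Proof.* By Lemma 1, it suffices to fix $b$ and show that every upper set maximizing $\xi^b(U)$ differs from $\{i:\Theta_i>b\}$ in $o_P(n)$ observations. The theorem then follows by using a fine finite grid of values $b$. Suppose first that $\omega<\infty$, and write $\xi=\psi(Y-b)$.

*Asymptotic independence.* If $u$ is bounded and isotonic, then $E[u(X)\mid Z(X)=z]$ is nondecreasing in $z$, so $\operatorname{Cov}(u,Z)\ge0$. For a nondecreasing 1-Lipschitz function $\chi$, apply this to $\chi(h)$ and to $h-\chi(h)$. We obtain $\operatorname{Cov}(\chi(h),Z)\to0$. A bounded monotone function of $Z$ whose covariance with $Z$ vanishes is asymptotically constant, and this applies to $E[\chi(h)\mid Z]$. Hence $(h(X),Z(X))$ converges in law to the independent pair $(H,Z)$.

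Lemma 3 now gives $E[h(X+V)-h(X)]\to0$. This difference is nonnegative, so it tends to zero in probability. Consequently, for continuous compactly supported $A:\mathbb R^2\to[0,1]$,
$$
\big\|K\big(A(h,Z)1_B\big)-A(h,Z-\omega)\,e^{\omega Z-\omega^2/2}\big\|_1\to0. \tag{8}
$$

*A nearly optimal upper set.* Put $Z_i'=Z_i-a^{-1}(b-H_i)$. By (7),
$$
\{i:\Theta_i>b\}=\{i:Z_i'>\omega/2\}\cup\{i:Z_i'>-\omega/2,\ Y_i>b\}.
$$
If $X_i\preceq X_j$, then $Z_j'-Z_i'\ge Z_j-Z_i$. So for $\delta<\omega$,
$$
\{i:Z_i'>\delta/2\}\cup\{i:|Z_i'|\le\delta/2,\ Y_i>b,\ i\text{ is $\delta$-isolated}\}
$$
is an upper set. Using Lemma 2 and letting $\delta\uparrow\omega$, we get
$$
n^{-1}\max_U\xi^b(U)\ge E[\xi;\Theta>b]-o_P(1). \tag{9}
$$

*The limiting constraint.* Choose a countable dense family of functions $A$ as above. Choose another of bounded continuous functions $\alpha,\beta\ge0$ with $E\alpha(\varepsilon)=E\beta(\varepsilon)=1$. Any subsequence has a further subsequence along which, almost surely, the following hold:

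- the empirical law of $(H_i,Z_i,\varepsilon_i)$ converges weakly, and $n^{-1}\sum|\xi_i^b|\to E|\xi|$;
- the error in (9) tends to zero;
- for all members of these families, the errors in Theorem 1 and in the empirical version of (8) are $o(n)$.

Fix such an outcome, and take any sequence of maximizing upper sets $U$. Every weak limit point of $n^{-1}\sum_{i\in U}\delta_{(H_i,Z_i,\varepsilon_i)}$ has a density $u\in[0,1]$ with respect to the law of $(H,Z,\varepsilon)$. By (9), $E[\xi u]\ge E[\xi;\Theta>b]$. By Theorem 1, (8), and the identity $\phi(z)e^{\omega z-\omega^2/2}=\phi(z-\omega)$,
$$
E[A(H,Z)\alpha(\varepsilon)u(H,Z,\varepsilon)]\le E[A(H,Z)\beta(\varepsilon)u(H,Z+\omega,\varepsilon)].
$$
Therefore $u(h,z,t)\le u(h,z+\omega,t')$ for almost every $(h,z,t,t')$.

*Identification of the limit.* Put $v(h,s)=\operatorname{ess\,sup}_tu(h,s-\omega/2,t)$. Almost surely,
$$
v(H,Z-\omega/2)\le u\le v(H,Z+\omega/2).
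$$
Hence
$$
\begin{aligned}
E[\xi u]&\le E\big[\xi^+v(H,Z+\omega/2)-\xi^-v(H,Z-\omega/2)\big]\\
&=E\int v(H,s)\,\phi(s-\tfrac\omega2)\Big[p\big(r(s-\tfrac\omega2)+H-b\big)-e^{-\omega s}q\big(r(s+\tfrac\omega2)+H-b\big)\Big]ds.
\end{aligned}\tag{10}
$$
By (6), the bracket has the sign of $H+a(s)-b$. The right side is thus uniquely maximized by $v=1\{H+a(s)>b\}$, where it equals $E[\xi;\Theta>b]$. So equality holds throughout. Since $\xi\ne0$ almost surely, this forces $u=1\{\Theta>b\}$. The boundary of $\{\Theta>b\}$ is a null set, so $U$ differs from $\{i:\Theta_i>b\}$ in $o(n)$ observations.

If $\omega=\infty$, use $Z_i'=Z_i$ and let $\delta\to\infty$. Then (9) holds with $E\xi^+$ on the right, which by itself forces $u=1\{Y>b\}$. ∎

**Remark 2.** For the Huber loss, Won and Jung (2024) showed that nonuniqueness affects the correctness of the algorithm. Theorem 3 shows that in this regime all solutions nevertheless have the same limit.

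The limit of the whole path is obtained by running the recursion on the real line. Assign the interval $\mathbb R$ to the root. At a node with interval $I$, let $b_I$ solve
$$
E[\psi(Y-b);\ \Theta\in I]=0, \tag{11}
$$
and split $I$ at $b_I$. Let $\Theta_{\mathcal T}=b_I$ when $\Theta$ lies in the interval $I$ of a leaf of $\mathcal T$.

**Theorem 4.** *Under the hypotheses of Theorem 3, this recursion is well defined. For every finite tree $\mathcal T$, the constant fits at its nodes converge in probability to the $b_I$, and*
$$
\|\hat g_{\mathcal T}-f\|_n^2\to E(\Theta_{\mathcal T}-F)^2\quad\text{in probability.}
$$
*Under (LS), also $\operatorname{df}(\hat g_{\mathcal T})/n\to\sigma^{-2}E[\varepsilon\Theta_{\mathcal T}]$. In that case both limits hold in mean as well, and both hold for the full fit with $\Theta$ in place of $\Theta_{\mathcal T}$.*

*Proof.* Put $\psi_0(t)=\psi(t)1\{t\ne0\}$. By (6), the contributions of responses clipped downward and upward to $H+a(s)$ cancel. Hence, for every interval $I$,
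$$
E[\psi_0(Y-\Theta);\ \Theta\in I]=0. \tag{12}
$$
The left side of (11) is continuous and nonincreasing in $b$. It decreases strictly on the closure of $I$, because $\Theta=Y$ has positive probability in every subinterval. By (12), it is positive at a finite lower endpoint of $I$ and negative at a finite upper endpoint. It has the same signs as $b\to-\infty$ and $b\to\infty$. So (11) has a unique root, interior to $I$.

Suppose inductively that a node $S$ differs from $\{i:\Theta_i\in I\}$ in $o_P(n)$ observations. By uniform integrability, $n^{-1}\xi^b(S)$ converges to the left side of (11) for each $b$. Thus every constant fit on $S$ converges to $b_I$. By Theorem 3, with probability tending to one $g^\star$ is not constant on $S$, so $S$ is split. Proposition 1, Theorem 3 and the absence of atoms give the induction hypothesis for both children. The limits for $\hat g_{\mathcal T}$ follow from the law of large numbers.

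Under (LS), every pruning averages the responses over a partition, so $\sum\hat g_i^4\le\sum Y_i^4$. This upgrades Theorem 3 to convergence in $\|\cdot\|_n$, and gives the uniform integrability needed for the remaining claims. ∎

### 4.2 The threshold for consistency

The next theorem answers the first question of the introduction. It does not assume (S).

**Theorem 5.** *Let $f=f_d$ be any uniformly bounded isotonic signals.*

1. *If $w\to0$, then $n^{-1}\sum_i\min\{1,|g_i^\star-f(X_i)|\}\to0$ in probability, uniformly over all solutions. Under (LS), $\|g^\star-f\|_n\to0$ in probability.*
2. *If $\liminf w>0$ and $\liminf\operatorname{Var}f(X)>0$, there is $c>0$ such that, with probability tending to one, every pruning satisfies $\|\hat g-f\|_n\ge c$.*

*Proof.* For part 1, Theorem 2 with random signs shows that the Rademacher complexity of the upper sets is $O(nw)$. Fix $b$ and put $m(t)=E\psi(\varepsilon+t)$. Truncation, symmetrization and the contraction principle give
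$$
\max_U\Big|\sum_{i\in U}\big[\xi_i^b-m(f(X_i)-b)\big]\Big|=o_P(n).
$$
The function $m$ is strictly increasing and vanishes at zero. Comparing $[g^\star>b]$ with $[f>b]$ in Lemma 1, we find that the sum of $|m(f(X_i)-b)|$ over their symmetric difference is $o_P(n)$. A finite grid of values $b$ gives the first assertion. The fourth moment bound in the proof of Theorem 4 gives the second.

For part 2, let $|f|\le M$. There are a constant $v>0$ and levels $t_1,t_2$, depending on $d$, such that
$$
t_2-t_1\ge v,\qquad P(f\le t_1)\ge v,\qquad P(f>t_2)\ge v.
$$
Fix $b$ so large that, with probability tending to one, $[g^\star>b]$ has fewer than $vn/2$ members. This is possible because $\xi^b([g^\star>b])\ge0$, while $\xi_i^b\le\psi(-1)<0$ unless $Y_i>b-1$. Both $P(Y_i>b-1)$ and $E(\xi_i^b)^+$ tend to zero as $b\to\infty$, uniformly in $d$.

Suppose that a pruning has $\|\hat g-f\|_n<c$. Integrating over levels shows that, for some $t\in[t_1,t_2]$, the set $L=[\hat g\le t]$ differs from $[f\le t]$ in at most $cn/v$ observations. For small $c$, more than $vn/2$ observations lie outside $L$, so one of them has $g^\star\le b$. By (3), $g^\star\le b$ throughout $L$.

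Now $L$ is a union of nodes, and $g^\star$ is optimal on each. Applying Lemma 1 to each node gives $\xi^b(U\cap L)\le0$ for every upper set $U$. The smaller i.i.d. weights $\xi_i=\psi(\varepsilon_i-M-b)$ therefore satisfy
$$
\xi(U\cap L)\le0\quad\text{for every upper set }U. \tag{13}
$$

We construct an upper set that violates (13). Fix $0<\delta<\liminf w$. Let $U_j$ consist of the observations with $Z_i>(j+1)\delta$, together with the $\delta$-isolated ones having $Z_i>j\delta$ and $\xi_i>0$. Put $\pi_j=P(Z>j\delta,\ f\le t)$. By Lemma 2 and the uniform law of large numbers for half-lines, for each $j$ and uniformly in $t$,
$$
n^{-1}\xi(U_j\cap[f\le t])\ge\pi_jE\xi^+-\pi_{j+1}E|\xi|-o_P(1).
$$
Let $\lambda=E\xi^+/(2E|\xi|)$, which is positive by (A). There is a fixed $j_0$ with $\pi_{j_0}\ge v/2$. Since $\pi_j\le1-\Phi(j\delta)$ decays faster than geometrically, the first $j\ge j_0$ with $\pi_{j+1}\le\lambda\pi_j$ is at most a constant $j_1$. For that $j$, the right side is at least
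$$
\tfrac14v\lambda^{j_1-j_0}E\xi^+-o_P(1).
$$
By uniform integrability, replacing $[f\le t]$ by $L$ changes the left side arbitrarily little when $c$ is small. This contradicts (13). ∎

**Remark 3.** The threshold belongs to the estimator. Part 2 applies even to $f(x)=\operatorname{sign}(x_1)$, which is easy to estimate by other means. Unless $n^{1/d}/\sqrt d\to\infty$, no stopping rule undoes the effect of the irrelevant covariates.

### 4.3 Degrees of freedom above the threshold

When $w\to0$, the degrees of freedom are $o(n)$, and a finer estimate is needed. Let $F=r(Z)$, and let $F_{\mathcal T}$ result from the recursion (11) with $\Theta=F$. Under (LS), this recursion splits each interval at the conditional mean of $F$.

**Theorem 6.** *Assume (LS), $w\to0$, and $f=r(Z)$ with $r$ fixed, Lipschitz and strictly increasing. Then for every finite tree $\mathcal T$, in probability,*
$$
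\frac{\operatorname{df}(\hat g_{\mathcal T})}{nw}\to\frac{E\varepsilon^+}{\sigma^2}E[ZF_{\mathcal T}],\qquad
\frac{\operatorname{df}(g^\star)}{nw}\to\frac{E\varepsilon^+}{\sigma^2}E[ZF].
$$

*Proof.* Note that $\sqrt n\log^2d=o(nw)$. The least squares projection is nonexpansive, so truncating $f$ and applying Theorem 5 gives $\|g^\star-f\|_n=o_P(1)$. Put $S_b=[g^\star>b]$. We claim that, uniformly for $b$ in a compact subset of $r(\mathbb R)$,
$$
\varepsilon(S_b)=nw\big[\phi(r^{-1}(b))\,E\varepsilon^++o_P(1)\big]. \tag{14}
$$

For the upper bound, apply Theorem 2 with $\xi=\varepsilon$. We have $\zeta_i/w\to Z_i\varepsilon_i^-$ in $L^2$. Also, $S_b$ differs from $[f>b]$ in $o_P(n)$ observations, uniformly in $b$. Since $E[Z\varepsilon^-;Z>s]=\phi(s)E\varepsilon^+$, the bound follows.

For the lower bound, fix $\eta>0$ and put $\delta=(1-\eta)w$. Let $M_j$ be the maximum of $\varepsilon(U)$ over upper sets between $[Z>(j+1)\delta]$ and $[Z>j\delta]$. Selecting the $\delta$-isolated observations with positive errors in the intervening slab gives
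$$
EM_j\ge(1-o(1))\,n\delta\,\phi(j\delta)E\varepsilon^+
$$
for bounded $j\delta$. The Efron–Stein inequality gives $\operatorname{Var}M_j\le Cn$. There are $O(1/w)$ relevant slabs, and $nw^3\to\infty$. So by Chebyshev's inequality, all these $M_j$ and all the slab counts are simultaneously within $o_P(nw)$ of their means. If slab $j$ contains $r^{-1}(b)$, the maximality of $S_b$ yields
$$
\varepsilon(S_b)\ge M_j-\sum_{i\in\text{slab }j}|f(X_i)-b|\ge M_j-O_P(nw^2).
$$
Letting $\eta\downarrow0$ proves (14).

Almost surely, distinct subsets of the sample have distinct mean responses. So by Proposition 1, $\hat g_{\mathcal T}$ is a constant plus a combination of the indicators of $S_b$, where $b$ runs over the constant fits at internal nodes. The induction in Theorem 4, with $\Theta=F$, shows that these levels and coefficients converge to those of $F_{\mathcal T}$. The first limit now follows from (14) and $\phi(s)=E[Z;Z>s]$.

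For the full fit, write
$$
\sum_i\varepsilon_ig_i^\star=\int\Big[\varepsilon(S_b)-1\{b<0\}\sum_i\varepsilon_i\Big]db.
$$
On a compact subinterval of $r(\mathbb R)$, use (14). Elsewhere, maximality gives $\varepsilon(S_b)\ge\varepsilon([f>b])$, and with this replacement the integral over the remaining levels is $O_P(\sqrt n)$. Since $\int_{r(\mathbb R)}\phi(r^{-1}(b))\,db=E[ZF]$, this proves the lower bound.

For the upper bound, integrate Theorem 2 over $|b|\le\log^2d$. If $\bar g$ is $g^\star$ truncated at $\pm\log^2d$, these levels contribute at most
$$
\sum_i\zeta_i\bar g_i+o_P(nw)=nw\big(E\varepsilon^+E[ZF]+o_P(1)\big).
$$
For $b>\log^2d$, maximality shows that $Y_i-b$, and hence $\varepsilon_i-b/2$, has nonnegative sum over $S_b\cap[f\le b/2]$. Consequently $\varepsilon(S_b)\le\xi(S_b)$, where
$$
\xi_i=\begin{cases}\varepsilon_i,&f(X_i)>b/2,\\(2\varepsilon_i-b/4)^+-E(2\varepsilon-b/4)^+,&f(X_i)\le b/2.\end{cases}
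$$
The score $Z$ varies by at most one on each cube of Lemma 5, so that lemma applies with $\sum_R\gamma(R)\eta_R\le Ce^{-cb}$. These levels therefore contribute at most $O_P(d\,nw\,e^{-c\log^2d})=o_P(nw)$. The levels $b<-\log^2d$ are symmetric. ∎

## 5 Illustrative examples

Throughout this section the loss is squared error and $\varepsilon\sim N(0,1)$. In the first three examples, $w\to\omega\in(0,\infty)$. Let $\Theta_0$ be the limit (7) for $f=0$. It is symmetric, and $E[\varepsilon\mid\Theta_0]=\Theta_0$ by (12).

**Example 5.1 (Example 1.1 revisited).** Let $f=0$. By Theorem 4, the degrees of freedom per observation tend to $(E|\Theta_0|)^2$ after one split, and to $E\Theta_0^2$ for the full fit. We show that, for every $\omega$,
$$
(E|\Theta_0|)^2=\frac2\pi\big(2\Phi(\omega/2)-1\big)^2>\frac12E\Theta_0^2. \tag{15}
$$
Thus the first split does more fitting than all later splits together.

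Put $G(t)=E(\varepsilon-t)^+$, $\Lambda(t)=\log(G(-t)/G(t))$, and $\Pi(t)=E(\Theta_0-t)^+$. The maximum value in (10) gives
$$
\Pi(t)=G(t)\,D(\Lambda(t)),\qquad D(x)=E\big(1-e^{x-\omega Z-\omega^2/2}\big)^+.
$$
At $t=0$, this is the equality in (15).

For the inequality, direct calculation gives
$$
\Lambda'(t)=\frac{\phi(t)}{G(t)G(-t)},\qquad G(t)G(-t)=\phi(t)^2\,Ee^{t(R_1-R_2)},
$$
where $R_1,R_2$ are independent with density $xe^{-x^2/2}$ on $(0,\infty)$. The density of $R_1-R_2$ is proportional to
$$
\phi(x)\int_0^\infty ve^{-v/4}(v+x^2)^{-1/2}dv.
$$
The integral decreases in $|x|$, so $|R_1-R_2|$ is stochastically smaller than $|Z|$. By symmetry, $Ee^{t(R_1-R_2)}\le e^{t^2/2}$, and hence $\Lambda'(t)\ge\Lambda'(0)=\sqrt{2\pi}$.

Both $G$ and $D$ are log-concave by Prékopa's theorem, and $D$ is decreasing. So for $t\ge0$, $\log\Pi$ lies below its tangent at zero. Since $\Pi'(0)=-1/2$,
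$$
\Pi(t)\le\Pi(0)e^{-t/(2\Pi(0))},
$$
with strict inequality for large $t$ because $\Pi\le G$. Therefore $E\Theta_0^2=4\int_0^\infty\Pi<8\Pi(0)^2$, which is (15).

**Example 5.2 (Early stopping helps).** Let $f(x)=\operatorname{sign}(x_1)$, so that $\Theta=H+\Theta_0$. The full fit has limiting risk $E\Theta_0^2$, which by (15) has order $\omega^2$ as $\omega\to0$. After one split, the fitted values tend to $\pm m$ with $m=1+2\Pi(1)$, and the risk tends to
$$
(m-1)^2+4mP(\Theta_0>1).
$$
Both $\Pi(1)$ and $P(\Theta_0>1)$ are at most $1-\Phi(\Lambda(1)/\omega-\omega/2)$, and $\Lambda(1)\ge\sqrt{2\pi}$. So stopping after one split reduces the risk from order $\omega^2$ to $O(e^{-\pi/\omega^2})$. Early stopping cannot move the threshold, but it can reduce the risk there by an arbitrarily large factor.

**Example 5.3 (One split can exceed the full model).** Let $f(x)=\frac12(\operatorname{sign}x_1+\operatorname{sign}x_2)$. Half of the signal values equal the mean, so the first split divides that half according to the noise. Its degrees of freedom per observation tend to
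$$
E|H+\Theta_0|\cdot E[\Theta_0\operatorname{sign}(H+\Theta_0)]\ge\tfrac14E|\Theta_0|.
$$
For the full fit, the limit is $E\Theta_0^2<2(E|\Theta_0|)^2$. Since $E|\Theta_0|\le\omega/\pi$, the ratio is at least $\pi/(8\omega)$. The nonmonotonicity observed by Kaufman and Rosset (2014) can thus be arbitrarily severe.

**Example 5.4 (Linear signal).** Let $f=\beta Z$ with $\beta>0$, and let $w\to0$. Theorem 6 gives
$$
\operatorname{df}(g^\star)=(1+o_P(1))\,\beta\sqrt{d/e}\;n^{1-1/d}.
$$
After one split, $F_{\mathcal T}=\beta\sqrt{2/\pi}\operatorname{sign}(Z)$. So this two-valued model already has the fraction $2/\pi$ of those degrees of freedom.

## 6 Conclusion

With many independent covariates, the isotonic constraints begin to act at $n^{1/d}\asymp\sqrt d$. At this scale, for signals of the form (S), isotonic regression reduces to the clipping rule (7), and the GIRP path reduces to a recursion on the real line. Early stopping can then lower the risk substantially. However, it does not lower the sample size needed for consistency for any bounded nondegenerate signal, and the number of splits is a poor measure of how much fitting has been done.

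The results are asymptotic in $d$ and concern the error at the observed covariates. We have not found closed forms for dense signals outside (S) or for dependent covariates. Nor have we treated losses with a flat minimum, such as the $\epsilon$-insensitive loss, where the rule for choosing among solutions may affect the limit.
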